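# Minimax-Optimal Localized Adaptive Risk Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized Adaptive Risk Control (L-ARC), due to Zecchin and Simeone, calibrates a covariate-dependent threshold from online loss feedback. It controls the risk under reweightings from a reproducing kernel Hilbert space (RKHS), but its statistical and worst-case bounds both contain a gap that never shrinks. We introduce Bracketed ARC (B-ARC), which removes both gaps using the same feedback. After $T$ i.i.d. rounds, B-ARC returns a single threshold function, resolved to $N$ levels, whose expected localized gap is $O(\sqrt{\log N/T})$ uniformly over the non-negative weights in the unit ball. The result is dimension-free and needs neither continuity nor strict monotonicity of the risk. The rate is minimax optimal in both $T$ and $N$. In particular, for Lipschitz risks the minimax two-sided gap is of exact order $\sqrt{\log T/T}$. The threshold also satisfies an oracle inequality, which yields asymptotic conditional risk control for rich kernels. On arbitrary sequences, the same scheme controls every RKHS-weighted long-term risk at rate $T^{-1/2}$.

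## 1 Introduction

Adaptive risk control (ARC) tunes the size of a prediction set from the losses of earlier decisions [Gibbs and Candès, 2021; Feldman et al., 2023]. Its guarantees are averages over all inputs, so they can hide poor performance on a subpopulation. Zecchin and Simeone [2024] proposed L-ARC to address this problem.

As an example, suppose that a segmentation model serves several hospitals, and that we wish to certify its false negative rate on images resembling a given image $x_0$. A natural way to express this is to reweight the population by a Gaussian bump around $x_0$. For a unit-height Gaussian kernel and a loss in $[0,1]$, the L-ARC bound on this reweighted risk exceeds one, however much data is collected. This paper determines the rate at which such a gap can be driven to zero.

### 1.1 Adaptive Risk Control with Threshold Functions

Given a score $s(x,y)$ and a threshold function $g$, define the prediction set
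$$C(x,g)=\{y\in\mathcal Y: s(x,y)\le g(x)\}.$$
At time $t$, a calibration scheme sees $X_t$, outputs $C(X_t,g_t)$, and observes only the loss $L_t=\mathcal L(C(X_t,g_t),Y_t)\in[0,B]$. The target loss level is $\alpha$.

Let $k$ be a kernel with $k(x,x)\le\kappa$ and RKHS $\mathcal H$, and let $\mathcal G$ be the RKHS of $k+1$. L-ARC updates $g_t\in\mathcal G$ by regularized online gradient descent. For stationary kernels and bounded inputs, Zecchin and Simeone [2024, Theorem 2] give the worst-case bound
$$\Big|\frac1T\sum_{t=1}^TL_t-\alpha\Big|\le O(T^{-1/2})+\kappa B. \tag{1}$$

### 1.2 Localized Risk and Its Gap

Suppose that the data are i.i.d. with law $P_{XY}$. Let $\mathcal W$ be the set of non-negative $w\in\mathcal G$ with $\mathbb E[w(X)]>0$. Following Gibbs et al. [2025], define the localized risk
$$R_w(g)=\frac{\mathbb E_{X,Y}[w(X)\mathcal L(C(X,g),Y)]}{\mathbb E_X[w(X)]}.$$
Theorem 1 of Zecchin and Simeone [2024] concerns the time-averaged L-ARC threshold $\bar g_T$. Under continuity and strict monotonicity assumptions, it states that for each $w=f_w+c_w\in\mathcal W$, with $f_w\in\mathcal H$ and $c_w\in\mathbb R$,
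$$\limsup_{T\to\infty}R_w(\bar g_T)\overset{p}{\le}\alpha+\kappa B\frac{\|f_w\|_{\mathcal H}}{\mathbb E[w(X)]}. \tag{2}$$

An upper bound alone can be met by always predicting $\mathcal Y$. We therefore also ask that the threshold be tight to within a resolution $\tau\ge0$. The *localized gap* $\Delta_\tau(g)$ is the smallest $\Delta\ge0$ such that, for all $w\in\mathcal W$,
$$R_w(g)\le\alpha+\Delta\frac{\|w\|_{\mathcal G}}{\mathbb E[w(X)]}
\quad\text{and}\quad
R_w(g-\tau)\ge\alpha-\Delta\frac{\|w\|_{\mathcal G}}{\mathbb E[w(X)]}. \tag{3}$$
Here $\|w\|_{\mathcal G}^2\le\|f_w\|_{\mathcal H}^2+c_w^2$. The first inequality is the guarantee sought in (2), and it does not involve $\tau$. In the second, $\tau>0$ allows for risks that jump across the level $\alpha$.

### 1.3 Optimal Localized Risk Control

We propose B-ARC and prove the following results.

- For i.i.d. data from any distribution, the threshold $\hat g_T$ reported by B-ARC has $\mathbb E\,\Delta_\tau(\hat g_T)=O(\sqrt{\log N/T})$, where $\tau$ is a fraction $1/N$ of the score range. In particular, (2) holds for $\hat g_T$ with zero gap, almost surely and for all $w$ simultaneously.
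- No scheme using loss feedback has a better dependence on $T$ or $N$. The lower bound already holds for a constant covariate. In terms of the rate, controlling a whole RKHS ball is thus no harder than calibrating one scalar.
- For every data sequence, (1) holds without the term $\kappa B$, and it extends to every weight in $\mathcal G$.

The difficulty lies in producing one threshold function. Online methods make the *average risk* of their iterates accurate, but the risk is nonlinear in the threshold, so this property does not pass to the averaged iterate. We instead round the iterates within locally learned brackets, adapting an idea of Noarov and Roth [2026]. The sharp rate comes from allowing some brackets to be wrong and showing that their errors cancel in the RKHS.

## 2 Bracketed Adaptive Risk Control

### 2.1 Setting

All spaces are standard Borel and all maps are measurable.

**Assumption 1 (Bounded kernel).** The kernel is positive semidefinite, has a separable RKHS, and satisfies $k(x,x)\le\kappa$.

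**Assumption 2 (Bounded scores).** The scores lie in $[0,S_{\max}]$.

**Assumption 3 (Monotone loss and attainable target).** The loss lies in $[0,B]$ and does not increase when the set is enlarged. For a known $\gamma>0$ and all $y$, we have $\mathcal L(\mathcal Y,y)\le\alpha-\gamma$ and $\mathcal L(\emptyset,y)\ge\alpha+\gamma$.

The last condition holds with $\gamma=\min\{\alpha,1-\alpha\}$ for miscoverage and for the false negative ratio. Its non-strict version is used implicitly in Proposition 3 of Zecchin and Simeone [2024]. We do not require a stationary kernel, bounded inputs, or a continuous or strictly decreasing risk.

Write $\ell(\theta;x,y)=\mathcal L(C(x,\theta),y)$ and $\sigma=B\sqrt{\kappa+1}$. We measure the efficiency of a threshold by
$$\Phi(g)=\mathbb E_{X,Y}\int_0^{g(X)}\big(\alpha-\ell(\theta;X,Y)\big)\,d\theta .$$
L-ARC minimizes a regularized version of this convex functional. For miscoverage, $\Phi$ is the expected pinball loss up to an additive constant.

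### 2.2 B-ARC

In this subsection and in Appendices A and C, we choose units so that $B=S_{\max}=1$. We also use the normalized kernel $(k+1)/(\kappa+1)$, with feature map $\phi_x$ and norm $\|\cdot\|=\sqrt{\kappa+1}\,\|\cdot\|_{\mathcal G}$. Thus $g(x)=\langle g,\phi_x\rangle$ and $\|\phi_x\|\le1$.

**Free and corrective rounds.** Let $Z_t=\sum_{i\le t}(L_i-\alpha)\phi_{X_i}$ and $M=1+\lceil2/\gamma\rceil$. Round $t$ is *free* if
$$\|Z_{t-1}\|^2\le9t,\qquad\text{or}\qquad M\text{ divides }t\ \text{ and }\ \|Z_{t-1}\|^2\le16t. \tag{4}$$
Otherwise it is *corrective*, and B-ARC deploys $g_t=Z_{t-1}$.

**Epochs.** Epoch $m\ge1$ consists of the rounds $2^{m-1}<t\le2^m$. The user fixes an integer resolution $N=N_m\ge8$ for each epoch. Set
$$\tau=1/N,\qquad\Lambda=\ln N,\qquad n=\lfloor2^m/(4M)\rfloor,\qquad\beta=\sqrt{\Lambda/n}.$$
The three steps below use the first $2n$ free rounds of the epoch to compute an output. If $n=0$, or if there are fewer than $2n$ free rounds, the output is the constant $1$. All other free rounds deploy the latest output, which is initially $1$. The threshold $\hat g_T$ reported at time $T$ is the output of epoch $\lfloor\log_2T\rfloor$.

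By separability, we can partition $\mathcal X$ into countably many cells $\mathcal X_j$ with representatives $x_j$ such that $\|\phi_x-\phi_{x_j}\|\le1/n$ on $\mathcal X_j$. For Lipschitz stationary kernels, small cubes suffice. To *query* a number $\theta$ means to round it at random, without bias, to an adjacent point of $\tau\mathbb Z$, deploy that threshold, and record $L_t-\alpha$.

**Step 1: Bracketing (first $n$ free rounds).** A *search* with level $v$ and size $q$ makes $5q$ queries. Let $\eta=\sqrt{\Lambda/q}$, and let $p_1$ be the uniform density on $[-1,2]$.

1. For $i=1,\dots,q$, query the median $\theta_i$ of $p_i$, record the answer $y_i$, and set
$$p_{i+1}(\theta)=p_i(\theta)\big(1+\eta(y_i-v)\operatorname{sign}(\theta-\theta_i)\big).$$
2. Let $\bar\theta$ be a median of $\theta_1,\dots,\theta_q$. Take four consecutive grid points whose span contains $[\bar\theta-\tau,\bar\theta+\tau]$, and query each $q$ times. Let $\hat r$ interpolate the four sample means linearly.
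3. Return a minimizer of $|\hat r-v|$ on $[\bar\theta-\tau,\bar\theta+\tau]$, clipped to $[-\tau,1]$.

Set $\rho(q)=28\sqrt{\Lambda/q}$ and $q_0=\lceil(56/\gamma)^2\Lambda\rceil$. Each cell uses its own visits to run, for $q=q_0,2q_0,4q_0,\dots$, a pair of searches with levels $2\rho(q)$ and $-2\rho(q)$. Its *bracket* $I_j$ is the closed interval between the two outputs of its last completed pair. If no pair is completed, $I_j=[-\tau,1]$.

**Step 2: Balancing (next $n$ free rounds).** Index these rounds by $i=1,\dots,n$, and let $V_0=0$. With the convention $0/0=0$, define
$$h_i=e^{-2\beta^2i}\sinh(\beta)\sinh(\beta\|V_{i-1}\|)\frac{V_{i-1}}{\|V_{i-1}\|},\qquad f_i=n\tau h_i,\qquad\theta_{ij}=\operatorname{clip}_{I_j}\big(f_i(x_j)\big). \tag{5}$$
If the input falls in cell $j$, query $\theta_{ij}$ and record the answer $y_i$. Then set $v_i=y_i\phi_{x_j}$ and $V_i=V_{i-1}+v_i$.

**Step 3: Rounding.** For each cell, independently draw an index $i(j)$ uniformly from $\{1,\dots,n\}$. Set $\tilde g=\theta_{i(j)j}$ on $\mathcal X_j$, and output $\hat g=\tau\lceil\tilde g/\tau\rceil$.

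The indices are drawn once, so $\hat g$ is a fixed function and prediction involves no further randomness.

### 2.3 Theoretical Guarantees

We now return to the original units. The symbol $K$ denotes a constant that depends only on $B/\gamma$ and may change between occurrences.

#### 2.3.1 Statistical Localized Risk Control

**Theorem 1.** *Let Assumptions 1–3 hold, and let the data be i.i.d. from any $P_{XY}$. For $T\ge2$, let $N=N_{\lfloor\log_2T\rfloor}$ and $\tau=S_{\max}/N$. Then*
$$\mathbb E\,\Delta_\tau(\hat g_T)\le K\sigma\sqrt{\frac{\ln N}{T}} \tag{6}$$
*and*
$$\mathbb E\,\Phi(\hat g_T)\le\inf_{g\in\mathcal G}\Big\{\Phi(g)+K\sigma\|g\|_{\mathcal G}\sqrt{\frac{\ln N}{T}}\Big\}+KBS_{\max}\Big(\frac1N+\frac1T\Big). \tag{7}$$
*The expectations are over the calibration data and the internal randomness of B-ARC.*

*Proof.* See Appendix A. ∎

The worst case over $w$ is taken inside the expectation in (6), so the weight may be chosen after calibration. At a fixed resolution, the rate is $T^{-1/2}$ with no logarithm of $T$. A growing resolution has the following consequences, in which $R(x,\theta)=\mathbb E[\ell(\theta;X,Y)\mid X=x]$.

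**Corollary 1.** *In the setting of Theorem 1, take $N_m=2^{m+3}$.*

1. *Almost surely, $\limsup_{T\to\infty}R_w(\hat g_T)\le\alpha$ for all $w\in\mathcal W$.*
2. *If every $R(x,\cdot)$ is $H$-Lipschitz, then $\mathbb E\,\Delta_0(\hat g_T)\le K\sigma\sqrt{\ln T/T}+\sqrt{\kappa+1}\,HS_{\max}/T$.*
3. *If every $R(x,\cdot)$ is continuous and $\mathcal G$ is dense in $L^1(P_X)$, as it is for the Gaussian kernel, then $\mathbb E|R(X,\hat g_T(X))-\alpha|\to0$.*

*Proof.* See Appendix A.4. ∎

The next result shows that (6) and the second part of Corollary 1 have the best possible order.

**Theorem 2.** *Consider the miscoverage loss with $\mathcal Y=[0,1]$, $s(x,y)=y$, $\alpha\in(0,1)$ and $\gamma=\min\{\alpha,1-\alpha\}$. Let $k\ge0$ satisfy $k(x_0,x_0)=\kappa$ for some $x_0$. For every $N\ge96$, every $T\ge1$, and every possibly randomized scheme using loss feedback, there is a distribution under which*
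$$\mathbb E\,\Delta_0(\hat g_T)\ge\mathbb E\,\Delta_{1/N}(\hat g_T)\ge\frac\sigma2\min\Big\{\frac\gamma2,\sqrt{\frac{\alpha(1-\alpha)\ln N}{8T}}\Big\}.$$
*If $N=\lceil T^{1/4}\rceil$, this distribution has a score density bounded by $3$.*

*Proof.* See Appendix B. ∎

#### 2.3.2 Worst-Case Long-Term Risk Control

**Theorem 3.** *Under Assumptions 1–3, for every data sequence, every outcome of the internal randomness, and every $T\ge1$,*
$$\Big|\frac1T\sum_{t=1}^Tw(X_t)(L_t-\alpha)\Big|\le\frac{5\sigma\|w\|_{\mathcal G}}{\sqrt T}\qquad\text{for all }w\in\mathcal G.$$

*Proof.* See Appendix C. ∎

Taking $w=1$ replaces the right-hand side of (1) by $5\sigma/\sqrt T$. Theorem 2 also covers schemes with no worst-case guarantee, so this protection costs at most a constant factor in the statistical rate.

## 3 Related Work

The closest work is Zecchin and Simeone [2024], whose feedback model and weight class we adopt. Gibbs et al. [2025] introduced RKHS-weighted coverage in the offline setting, with a regularization-dependent gap and an average over the calibration data. Duchi [2025] gives sample-conditional bounds for finite-dimensional weight classes. The recent paper *Localized Conformal Risk Control* obtains marginal validity and, under regularity conditions, asymptotic conditional risk control offline. These offline methods use labeled calibration data.

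On arbitrary sequences, rates of order $T^{-1/2}$ for finitely many groups are due to Ramalingam et al. [2025] and Angelopoulos et al. [2025]. Our corrective rounds use a kernel form of their norm argument. Dwork et al. [2024] and Perdomo and Recht [2025] treat RKHS weights with randomized quantile forecasts and Lipschitz outcome distributions. We therefore do not claim the rate in Theorem 3 as new by itself; the contribution is that it holds together with Theorem 1. Joint adversarial and stochastic guarantees are given by Angelopoulos et al. [2024] and Gui et al. [2026] for marginal coverage, and by Areces et al. [2025] for linear conditional quantiles. Rule (4) resembles the truncation of Gui et al., but it must also reserve rounds for a learner that sees only its own losses.

The design of learning local intervals, running an online algorithm inside them, and rounding once per cell is due to Noarov and Roth [2026]. They predict means from observed labels, use simultaneously valid confidence intervals, and obtain rates that are optimal up to logarithms for finite or finitely covered test families. Simultaneous validity would introduce a factor $\sqrt{\log T}$ in our analysis even for fixed $N$. Lemmas 2 and 3 avoid it. Our search is a form of probabilistic bisection [Horstein, 1963]. Update (5) is a parameter-free potential method in the style of McMahan and Orabona [2014], and related methods have been used for coverage by Liu et al. [2026] and Bharti et al. [2026].

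For smooth risks, the localized gap is bounded by the norm of the gradient of $\Phi$. Recursive regularization makes such gradients small [Allen-Zhu, 2018; Davis and Drusvyatskiy, 2018]. For general smooth convex objectives, the upper and lower bounds of Foster et al. [2019] correspond to rates $\sqrt{\log^3T/T}$ and $\sqrt{\log T/T}$. By using the pointwise structure of $\Phi$, we attain the lower of these rates. Theorem 2 adapts the noisy binary search lower bound [Karp and Kleinberg, 2007], which Foster et al. also use.

## 4 Conclusion and Limitations

Localized risk control from loss feedback does not require a persistent gap. Its minimax rate is $\sqrt{\log N/T}$, and B-ARC attains this rate while controlling localized long-term risk on every sequence.

As with L-ARC, the statistical guarantee concerns the reported threshold and not each deployed one, and memory grows with time. Our threshold is piecewise constant, need not belong to $\mathcal G$, and can be irregular. We do not know whether a threshold of controlled RKHS norm can attain the same rate. The statistical bounds are in expectation, their constants are large, and we have not evaluated the scheme empirically.

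## A Proof of Theorem 1

We first analyze Steps 1–3 when they receive $2n$ i.i.d. samples. Appendix A.4 then accounts for the corrective rounds.

Let $\ell^\tau(\cdot;x,y)$ be the linear interpolation of $\ell(\cdot;x,y)$ on $\tau\mathbb Z$. Set $\pi_j=P_X(\mathcal X_j)$, ignore cells of mass zero, and define
$$r_j(\theta)=\mathbb E[\ell^\tau(\theta;X,Y)\mid X\in\mathcal X_j]-\alpha .$$
This is the mean answer to a query $\theta$ in cell $j$. The function $r_j$ is continuous, non-increasing, and affine between grid points, with values in $[-\alpha,1-\alpha]$. It equals a constant at least $\gamma$ on $(-\infty,-\tau]$, and a constant at most $-\gamma$ on $[1,\infty)$. Note also that $\Lambda\ge2$.

### A.1 Bracketing

**Lemma 1.** *Let $|v|\le\gamma$ and $q\ge q_0$. The output $\hat\theta$ of a search in cell $j$ satisfies*
$$\Pr\big[|r_j(\hat\theta)-v|>u\rho(q)\big]\le9e^{-8u^2\Lambda}\qquad\text{for all }u\ge1.$$

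*Proof.* Write $r=r_j$, and choose $\theta^*\in[-\tau,1]$ with $r(\theta^*)=v$. Since $|\eta(y_i-v)|\le1/2$ and $\theta_i$ is a median, every $p_i$ is a positive probability density.

Let $s_i$ be the average of $\operatorname{sign}(\theta-\theta_i)$ over $\theta\in J=[\theta^*-\tau,\theta^*+\tau]$. Explicitly, $s_i=\operatorname{clip}_{[-1,1]}((\theta^*-\theta_i)/\tau)$. By Jensen's inequality, the average of $\ln p_{q+1}$ over $J$ is at most $\ln(N/2)$. Using $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, we get
$$\eta\sum_{i=1}^q(y_i-v)s_i\le\ln(3N/2)+4\eta^2q\le6\Lambda .$$
By the Azuma–Hoeffding inequality, $\sum_i(r(\theta_i)-y_i)s_i\le4u\eta q$ except with probability $e^{-8u^2\Lambda}$. When this holds,
$$\frac1q\sum_{i=1}^q(r(\theta_i)-v)s_i\le10u\eta .$$
Every summand is non-negative. If $|\bar\theta-\theta^*|>\tau$, monotonicity shows that at least half of the summands are at least $|r(\bar\theta)-v|$. Otherwise $\theta^*$ lies within $\tau$ of $\bar\theta$. In both cases,
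$$\min_{|\theta-\bar\theta|\le\tau}|r(\theta)-v|\le20u\eta .$$

By Hoeffding's inequality, all four sample means are accurate to within $4u\eta$, except with probability $8e^{-8u^2\Lambda}$. As $r$ is affine between grid points, $|\hat r-r|\le4u\eta$ then holds on their whole span. Clipping does not change the value of $r$, so $|r(\hat\theta)-v|\le28u\eta=u\rho(q)$. ∎

For fixed $N$, the failure probability in Lemma 1 does not decrease with $n$, so many brackets may contain no zero of $r_j$. The next lemma supplies substitute targets $\xi_j$ that every bracket attains and whose combined effect is small. They are used only in the analysis.

**Lemma 2.** *Let $\omega_j=\max_{I_j}|r_j|$. There are random variables $\xi_j\in r_j(I_j)$, determined by the history of Step 1, such that, with $\nu=\sum_j\pi_j\xi_j\phi_{x_j}$,*
$$\mathbb E\sum_j\pi_j^2\omega_j^2\le K\beta^2,\qquad\mathbb E\|\nu\|^2\le K\tau\beta^2,\qquad\mathbb E|\xi_j|\le\tau .$$

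*Proof.* Condition on the sequence of cells visited in Step 1, and write $\mathbb E'$ and $\Pr'$ for the conditional law. This fixes the visit counts $n_j$ and the schedule of searches. It also makes the outcomes in different cells independent.

If cell $j$ completes no pair, set $\xi_j=0$, which belongs to $r_j([-\tau,1])$. In this case $n_j+1\le10q_0$, so $\omega_j^2\le1\le K\Lambda/(n_j+1)$.

Otherwise, let $q_j$ be the size of its last completed pair and let $\rho_j=\rho(q_j)\le\gamma/2$. The next pair is incomplete, so $n_j+1\le40q_j$ and $\rho_j^2\le K\Lambda/(n_j+1)$. Let $a_j$ and $b_j$ be the outputs at levels $2\rho_j$ and $-2\rho_j$, and put
$$D_j=\rho_j^{-1}\max\big\{|r_j(a_j)-2\rho_j|,\ |r_j(b_j)+2\rho_j|\big\}.$$
Monotonicity gives $\omega_j\le(2+D_j)\rho_j$. Lemma 1 gives $\Pr'[D_j>u]\le18e^{-8u^2\Lambda}\le e^{-3u\Lambda}$ for $u\ge1$. Therefore
$$\mathbb E'\big[(2+D_j)^2\mathbf 1\{D_j>1\}\big]\le9e^{-3\Lambda}+\int_1^\infty2(2+u)e^{-3u\Lambda}du\le11\tau^3\le\tau/4, \tag{8}$$
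and $\mathbb E'\omega_j^2\le10\rho_j^2$. Define
$$\xi_j=\begin{cases}r_j(a_j),&D_j>1,\\[2pt]-\,\mathbb E'[r_j(a_j)\mathbf 1\{D_j>1\}]\,/\,\Pr'[D_j\le1],&D_j\le1.\end{cases}$$
Since $\Pr'[D_j\le1]\ge1/2$, (8) shows that the second value has magnitude at most $\tau\rho_j/2$. When $D_j\le1$, we have $r_j(I_j)\supseteq[-\rho_j,\rho_j]$. Hence $\xi_j\in r_j(I_j)$ in both cases. By construction $\mathbb E'\xi_j=0$, and (8) gives $\mathbb E'|\xi_j|\le\tau$ and $\mathbb E'\xi_j^2\le\tau\rho_j^2$.

The $\xi_j$ are conditionally independent and centered, so the cross terms in $\mathbb E'\|\nu\|^2$ vanish. We obtain
$$\mathbb E'\|\nu\|^2\le K\tau\Lambda\sum_j\frac{\pi_j^2}{n_j+1},\qquad\mathbb E'\sum_j\pi_j^2\omega_j^2\le K\Lambda\sum_j\frac{\pi_j^2}{n_j+1}.$$
Finally, $n_j$ is binomial with parameters $(n,\pi_j)$, so $\mathbb E[1/(n_j+1)]\le1/(n\pi_j)$. The sum on the right thus has expectation at most $1/n$. ∎

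### A.2 Balancing

Write $\mathbb E_1$ for expectation conditional on Step 1. The mean of $v_i$ given the past is
$$\mu_i=\sum_j\pi_jr_j(\theta_{ij})\phi_{x_j}.$$
Since $r_j$ is non-increasing and $\xi_j\in r_j(I_j)$, the clipping in (5) satisfies
$$\big(r_j(\theta_{ij})-\xi_j\big)\big(f_i(x_j)-\theta_{ij}\big)\le0. \tag{9}$$

**Lemma 3.** *Step 2 satisfies*
$$\sum_{i=1}^n\big(\beta\|f_i\|-\langle f_i,v_i\rangle\big)\le n\tau\qquad\text{and}\qquad\frac1n\mathbb E_1\|V_n\|\le4\beta+\|\nu\| .$$

*Proof.* For vectors $V$ and $v$ with $\|v\|\le1$, put $a=\|V\|$ and $z=\langle V,v\rangle/a\in[-1,1]$. Then
$$\|V+v\|^2\le\tfrac{1+z}2(a+1)^2+\tfrac{1-z}2(a-1)^2.$$
The function $u\mapsto\cosh(\beta\sqrt u)$ is convex and increasing on $[0,\infty)$, so
$$\cosh(\beta\|V+v\|)\le\cosh(\beta a)\cosh\beta+z\sinh(\beta a)\sinh\beta .$$
For the potential $W_i=e^{-2\beta^2i}\cosh(\beta\|V_i\|)$, this inequality and (5) give
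$$W_i\le e^{-2\beta^2}\cosh(\beta)W_{i-1}+\langle h_i,v_i\rangle,\qquad\|h_i\|\le e^{-2\beta^2}\sinh(\beta)W_{i-1}.$$
We have $\sinh\beta\le\beta\cosh\beta$ and $(1+\beta^2)\cosh\beta\le e^{2\beta^2}$. It follows that
$$W_i\le W_{i-1}+\langle h_i,v_i\rangle-\beta\|h_i\|,\qquad\|h_i\|\le\beta W_{i-1}. \tag{10}$$
Summing the first inequality, with $W_0=1$ and $W_n\ge0$, proves the first claim.

For the second claim, (9) and $|\theta_{ij}|\le1$ give
$$\langle f_i,\mu_i-\nu\rangle\le\sum_j\pi_j\big(r_j(\theta_{ij})-\xi_j\big)\theta_{ij}\le1 .$$
Thus $\langle h_i,\mu_i\rangle\le N/n+\|h_i\|\|\nu\|$. By (10),
$$\mathbb E_1W_i\le(1+\beta\|\nu\|)\,\mathbb E_1W_{i-1}+N/n,$$
so $\mathbb E_1W_n\le(1+N)e^{n\beta\|\nu\|}$. Since $n\beta^2=\Lambda$,
$$\mathbb E_1e^{\beta\|V_n\|}\le2(1+N)e^{2\Lambda+n\beta\|\nu\|}\le e^{4\Lambda+n\beta\|\nu\|}.$$
Jensen's inequality completes the proof. ∎

### A.3 Rounding

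**Proposition 1.** *With $2n$ i.i.d. samples, the output of Step 3 satisfies $\mathbb E\,\Delta_\tau(\hat g)\le K\beta$. Moreover, $\mathbb E\,\Phi(\hat g)\le\Phi(g)+6\beta\|g\|+K\tau$ for every $g\in\mathcal G$.*

*Proof.* Let $\mu=\sum_j\pi_jr_j(\theta_{i(j)j})\phi_{x_j}$. Pointwise in $(x,y)$,
$$\ell(\hat g(x);x,y)\le\ell^\tau(\tilde g(x);x,y)\le\ell(\hat g(x)-\tau;x,y).$$
Since $|w(x)-w(x_j)|\le\|w\|/n$ on $\mathcal X_j$, we also have
$$\big|\mathbb E_{X,Y}\big[w(X)\big(\ell^\tau(\tilde g(X);X,Y)-\alpha\big)\big]-\langle w,\mu\rangle\big|\le\|w\|/n .$$
Applying these two facts to $w\ge0$ shows that $\Delta_\tau(\hat g)\le\|\mu\|+1/n$.

Given Steps 1 and 2, the summands of $\mu$ are independent, and $\mu$ has mean $\bar\mu=\frac1n\sum_i\mu_i$. Lemma 2 therefore gives
$$\mathbb E\|\mu-\bar\mu\|^2\le\mathbb E\sum_j\pi_j^2\omega_j^2\le K\beta^2.$$
Orthogonality of martingale differences gives $\mathbb E\|\bar\mu-V_n/n\|^2\le1/n$. Lemmas 2 and 3 give $\mathbb E\|V_n\|/n\le K\beta$. The triangle inequality proves the first claim.

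For the second claim, define the convex functions $\psi_j(\theta)=-\int_0^\theta r_j$, and let $\Psi(g)=\sum_j\pi_j\psi_j(g(x_j))$. Monotonicity implies $\int_{\mathbb R}|\ell^\tau-\ell|\,d\theta\le\tau$. Hence
$$\Phi(\hat g)\le\Psi(\tilde g)+2\tau,\qquad\Psi(g)\le\Phi(g)+\tau+\|g\|/n. \tag{11}$$
By convexity and then (9),
$$\begin{aligned}\psi_j(\theta_{ij})-\psi_j(g(x_j))&\le r_j(\theta_{ij})\big(g(x_j)-\theta_{ij}\big)\\&\le r_j(\theta_{ij})\big(g(x_j)-f_i(x_j)\big)+\xi_j\big(f_i(x_j)-\theta_{ij}\big).\end{aligned}$$
Multiply by $\pi_j$, sum over $j$, and average over $i$. As $f_i$ is predictable, we may replace $\mu_i$ by $v_i$ under the expectation. This gives
$$\mathbb E_1\Psi(\tilde g)-\Psi(g)\le\frac1n\mathbb E_1\Big[\langle g,V_n\rangle+\sum_i\big(\langle f_i,\nu\rangle-\langle f_i,v_i\rangle\big)\Big]+\sum_j\pi_j|\xi_j| .$$
On the event $\|\nu\|\le\beta$, Lemma 3 bounds the right-hand side by $5\beta\|g\|+\tau+\sum_j\pi_j|\xi_j|$.

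The complementary event has probability at most $K\tau$, by Lemma 2 and Markov's inequality. On it we use $\Phi(\hat g)-\Phi(g)\le2$, which holds because $|\hat g|\le1$ and because Assumptions 2 and 3 imply $\Phi\ge-1$. Combining the two cases with (11) and $\mathbb E|\xi_j|\le\tau$ proves the claim. ∎

### A.4 Completing the Proofs

*Proof of Theorem 1.* Let $m=\lfloor\log_2T\rfloor$. We always have $\Delta_\tau(\hat g_T)\le1$ and $\Phi(\hat g_T)-\Phi(g)\le2$. By enlarging $K$, we may therefore assume $2^m\ge8M^2$. Then $n\ge T/(16M)$, so $\beta\le K\sqrt{\ln N/T}$.

Whether a round is free is decided before its sample is drawn. Take the samples of the first $2n$ free rounds of epoch $m$, padded with fresh samples if the epoch ends too early. They are i.i.d. and independent of the internal randomness, so Proposition 1 applies to the output computed from them.

By Lemma 4 in Appendix C, this output differs from $\hat g_T$ with probability at most $4^m\exp(-2^{m/2}/20)\le K/T$. On that event we use the trivial bounds above. Restoring units gives (6) and (7). ∎

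*Proof of Corollary 1.* The bounds (6) are summable over epochs. Hence the localized gaps tend to zero almost surely, which proves the first part. The second part follows from $\Delta_0\le\Delta_\tau+\sqrt{\kappa+1}\,H\tau$ and $T\le N\le8T$.

For the third part, let $\Phi^*$ be the infimum of $\Phi$ over bounded measurable functions. Since $\Phi$ is Lipschitz on $L^1(P_X)$, density and (7) give $\mathbb E\,\Phi(\hat g_T)\to\Phi^*$.

Fix $h>0$ and a bounded measurable $g$. Raise $g$ by $h$ where $R(x,g(x)+h)>\alpha$, and lower it by $h$ where $R(x,g(x)-h)<\alpha$. Comparing $g$ with the resulting function shows that
$$h\,\mathbb E_X\big[(R(X,g(X)+h)-\alpha)_++(\alpha-R(X,g(X)-h))_+\big]\le\Phi(g)-\Phi^*.$$
Let $\Omega_x$ be the modulus of continuity of $R(x,\cdot)$. Then
$$\mathbb E_X|R(X,g(X))-\alpha|\le\frac{\Phi(g)-\Phi^*}h+\mathbb E_X\Omega_X(h).$$
Each $R(x,\cdot)$ is continuous and constant on both sides of a compact interval, so it is uniformly continuous. Take $g=\hat g_T$, take expectations, and let $T\to\infty$. Then let $h\to0$ using dominated convergence. ∎

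## B Proof of Theorem 2

The inequality $\Delta_0\ge\Delta_\tau$ follows from monotonicity of the loss. Let $\tau=1/N$ and $N'=\lfloor N/6\rfloor$, so that $N'\ge\max\{16,\sqrt N\}$. Let $\epsilon$ be the minimum appearing in the statement.

For $i=1,\dots,N'$, put $t_i=1/3+2(i-1)\tau$. Under $P_i$, let $X=x_0$, and let $Y$ be a mixture of uniform distributions with

- mass $1-\alpha-\epsilon$ on $[0,1/3]$,
- mass $2\epsilon$ on $[t_i,t_i+\tau]$,
- mass $\alpha-\epsilon$ on $[2/3,1]$.

The density is at most $\max\{3,2\epsilon N\}$, which equals $3$ when $N=\lceil T^{1/4}\rceil\ge96$.

The miscoverage of a threshold $\theta$ is at least $\alpha+\epsilon$ for $\theta\le t_i$, and at most $\alpha-\epsilon$ for $\theta\ge t_i+\tau$. The weight $w=(k(x_0,\cdot)+1)/\sqrt{\kappa+1}$ belongs to $\mathcal W$, has unit norm, and has mean $\sigma$. By (3), it follows that $\Delta_\tau(g)\ge\sigma\epsilon$ unless $g(x_0)\in(t_i,t_i+2\tau)$. These $N'$ intervals are disjoint.

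For $\theta\notin[1/3,2/3]$, the feedback has the same law under every $P_i$. Define a reference environment that uses this common law there, and returns a Bernoulli$(\alpha)$ loss for $\theta\in[1/3,2/3]$. For $|p-\alpha|\le\epsilon$,
$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(\alpha)\big)\le\frac{\epsilon^2}{\alpha(1-\alpha)}.$$
Consider the transcript of the scheme, including its internal randomness. By the chain rule, its law under $P_i$ has divergence at most $(\ln N)/8\le(\ln N')/4$ from its law in the reference environment. This also bounds the mutual information between the transcript and a uniformly random index $i$.

By Fano's inequality, the average probability that $\hat g_T(x_0)$ lies in the correct interval is at most $1/4+\ln2/\ln N'\le1/2$. Hence $\mathbb E\,\Delta_\tau(\hat g_T)\ge\sigma\epsilon/2$ under some $P_i$. ∎

## C Proof of Theorem 3

Let $Q_t=\|Z_t\|^2$. Expanding the square shows that every round satisfies
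$$Q_t-Q_{t-1}\le1+2(L_t-\alpha)Z_{t-1}(X_t). \tag{12}$$
In a corrective round, the deployed threshold is $z=Z_{t-1}(X_t)$. If $z<0$ the set is empty, and if $z\ge1$ it is $\mathcal Y$. In both cases $(L_t-\alpha)z\le-\gamma|z|$. If $0\le z<1$, then $|L_t-\alpha|\le1-\gamma$ gives $(L_t-\alpha)z\le1-\gamma|z|$. Every corrective round therefore satisfies
$$Q_t-Q_{t-1}\le3-2\gamma|Z_{t-1}(X_t)|. \tag{13}$$

We show by induction that $\|Z_t\|\le4\sqrt t+1$. In a free round, this follows from (4) and the triangle inequality. In a corrective round, (13) gives
$$Q_t\le(4\sqrt{t-1}+1)^2+3\le(4\sqrt t+1)^2.$$
Hence $\|Z_T\|\le5\sqrt T$. Since $\sum_tw(X_t)(L_t-\alpha)=\langle w,Z_T\rangle$, the Cauchy–Schwarz inequality proves Theorem 3. ∎

It remains to show that corrective rounds leave enough samples for learning, as used in Appendix A.4.

**Lemma 4.** *Let the data be i.i.d., and let $T=2^m\ge8M^2$. With probability at least $1-T^2e^{-\sqrt T/20}$, every multiple of $M$ in $(T/2,T]$ is free. In that case, epoch $m$ has at least $2n$ free rounds.*

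*Proof.* For each block of rounds $bM,\dots,bM+M-1$ contained in $[1,T]$, define
$$A_{b,i}=|Z_{bM-1}(X_{bM+i})|,\qquad U_b=A_{b,0}-\gamma\sum_{i=1}^{M-1}A_{b,i}.$$
Given the history before the block, the variables $A_{b,i}$ are i.i.d., with some mean $a$, and they lie in $[0,5\sqrt T]$. Let $\lambda=1/(10\sqrt T)$. On $[0,1/2]$ we have $e^z\le1+4z/3$ and $e^{-z}\le1-2z/3$. Since $\gamma(M-1)\ge2$,
$$\mathbb E[e^{\lambda U_b}\mid\text{past}]\le\exp\Big(\lambda a\big(\tfrac43-\tfrac23\gamma(M-1)\big)\Big)\le1 .$$
Apply Markov's inequality and a union bound over at most $T^2$ ranges of consecutive blocks. With the stated probability, the sum of $U_b$ over every such range is at most $T/2$.

On this event, suppose that a multiple $t\in(T/2,T]$ of $M$ is not free, so that $Q_{t-1}>16t$. Let $t_0<t$ be the last earlier round with $Q_{t_0-1}\le9t_0$. It exists because $Q_0=0$. Let $t_1\le t$ be the first multiple of $M$ after $t_0$. Then $\|Z_{t_1-1}\|\le3\sqrt{t_0}+M$, and every round in $[t_1,t-1]$ that is not a multiple of $M$ is corrective.

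Each round changes $Z(x)$ by at most $1$ at every $x$. By (12) and (13), a block in $[t_1,t-1]$ therefore increases $Q$ by at most
$$3M+\gamma M(M-1)+2U_b\le6M+2U_b .$$
Summing over these blocks, and using $M\le\sqrt t/2$ and $T<2t$, we obtain
$$Q_{t-1}\le(3\sqrt{t_0}+M)^2+6(t-t_1)+T\le9t+3t+t/4+2t<16t,$$
a contradiction. Finally, $(T/2,T]$ contains at least $\lfloor T/(2M)\rfloor\ge2n$ multiples of $M$. ∎
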